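# MINIMAX REGRET UNDER A KNOWN DRIFT LAW IN ONLINE OPINION DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform that moderates polarization from noisy aggregate feedback has to follow private opinions as they drift. A recent proposal is to learn the drift offline and deploy a frozen tracker. We determine the best worst case guarantee this can give. The learner receives the drift law exactly, as an autonomous vector field on the unit sphere of a known rank $r$ opinion subspace, and only the initial state is hidden. In the Friedkin-Johnsen bandit with constant time step and constant noise, the minimax dynamic regret over $T$ rounds is $\Theta(\sqrt{T\log T})$ for rank three laws with bounded second derivatives, $\Theta(T^{3/4}(\log T)^{1/4})$ for rank three Lipschitz laws, and $\Theta(T)$ at every fixed rank $r\ge4$. We also find the exact order when the velocity carries an unknown time varying perturbation. A perturbation of any inverse polynomial size raises both rank three rates to $T^{1-o(1)}$. The upper bounds rest on two sharp orbit counts for flows on the two dimensional sphere. Over time $S$ and at resolution $1/S$, a $C^2$ field has $S^{O(1)}$ distinguishable orbits and a Lipschitz field has $\exp(O(\sqrt{S\log S}))$.

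## 1 INTRODUCTION

In the Friedkin-Johnsen (FJ) model, a platform can lower polarization and disagreement by strengthening links (Friedkin & Johnsen, 1990; Musco et al., 2018). When innate opinions are private, choosing the links is a bandit problem (Cinus et al., 2026). Anonymous (2027) lets the opinions drift inside a shared low rank subspace and pretrains a filter, the Learned Dynamics Tracker, on episodes with common nonlinear dynamics. Its certificate is $\tilde O(\mathcal B^{1/3}T^{7/9})+O(T^{2/3})$ at variation budget $\mathcal B$, and its main experiments use rank three with a fixed drift per round.

That work leaves open how much knowledge of the dynamics is worth. Its Theorem 7 assumes that episodes repeat one *trajectory*, up to a residual. Its Proposition 6 covers episodes that share only a *law*, but the resulting gain is conditional on a small prediction error. A law does not determine a trajectory until the state is known, and a nonlinear law can expose ever finer digits of the initial state.

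We remove the prediction hypothesis and compute the minimax regret of a learner that knows the law. The answer depends on the topology of the opinion sphere and on the regularity of the law.

- **Exact rates.** At constant time step and noise, worst case regret is $\Theta(\sqrt{T\log T})$ for $C^2$ bounded laws at rank three, $\Theta(T^{3/4}(\log T)^{1/4})$ for Lipschitz laws at rank three, and linear from rank four. The upper bounds need no stability assumption. The lower bounds use two single link interventions and a prior known to the learner, so no pretraining can avoid them.
- **The price of a residual.** An unknown time varying velocity residual of size $\delta$ enters these rates only through $\log(1/\delta)$. At constant time step, a polynomial saving over linear regret requires a residual that is exponentially small in a power of $T$.
- **Orbit counts on the sphere.** We bound the number of distinguishable orbits of every $C^2$ field and every Lipschitz field on $\mathbb S^2$, with no condition on their zeros. The logarithms of both bounds have the optimal order at resolution inverse to the time span.

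## 2 Related work

**Structured and nonstationary bandits.** Without a model of the drift, the optimal rate is $\mathcal B^{1/3}T^{2/3}$ (Besbes et al., 2014). It improves to $T^{3/5}$ for rewards with bounded second derivatives in normalized time (Jia et al., 2023). Hall & Willett (2013) use contractive dynamical models under full information. The closest bandit result is that of Min & Russo (2023), who bound regret through the entropy rate of the optimal action process. Converting complexity into regret is thus an established principle. Our contribution is to determine the complexity that a known law leaves, including cases where the entropy rate is zero, and to show that all of it can be charged as regret.

**Orbit growth on surfaces.** Continuous flows on compact surfaces have zero topological entropy (Young, 1977), which gives no rate. Labrousse (2013) bounds the polynomial entropy of nonvanishing $C^1$ fields on the torus. Kanigowski (2018) records the expectation that smooth surface flows with singularities have polynomial growth, and computes it for Arnol'd and Kochergin flows. Hauseux & Le Roux (2018) construct flows that are smooth in the plane, continuous at infinity, and of arbitrarily large polynomial entropy. Our Lipschitz example borrows their idea of assigning independent transit times to nested families of orbits. We know of no earlier bounds of the orders in Theorem 1(i) and (ii) for general fields.

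**Tools.** The planarity argument in Lemma 3 follows the one for balls in planar graphs (Chepoi et al., 2007). The smooth count uses the formula of Diliberto (1950) for the planar variational equation. Bounding entropy by an integral of the derivative has a precedent in Przytycki (1980). The rank four example is a horseshoe (Smale, 1967).

## 3 Problem formulation and structure

### 3.1 The Friedkin-Johnsen model

An arm $a$ in a finite pool adds edge weight to a known connected graph and produces a Laplacian $L_a$. For mean centered innate opinions $s$, its polarization-disagreement index is $s^\top(I+L_a)^{-1}s$. As in the streaming experiments of Anonymous (2027), we take $s=U_rx$, where $U_r$ holds $r$ leading nontrivial Laplacian eigenvectors and $x$ lies on the unit sphere $\mathbb S^{r-1}$. The index
$$\mu_a(x)=x^\top U_r^\top(I+L_a)^{-1}U_rx\in[0,1]$$
is 2-Lipschitz in $x$. It is also linear in a known feature $\varphi_a$, and these features span a space of dimension $d\le r(r+1)/2$.

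### 3.2 Drift laws and online deployment

**Laws.** A *Lipschitz law* is a tangent field $f$ on $\mathbb S^{r-1}$ with $|f|\le1$ and $|f(x)-f(y)|\le|x-y|$. It is *smooth* if it is also $C^2$ with second covariant derivative $\|\nabla^2f\|\le1$. Its flow is $\Phi_t$. A *$\delta$-path* is an absolutely continuous $x:[0,B]\to\mathbb S^{r-1}$ with $|\dot x-f(x)|\le\delta$ almost everywhere. At $\delta=0$ only $x(0)$ is unknown.

**Protocol.** Let $2\le B\le T$ and $0\le\delta\le e^{-2}$. Rounds take place at times $\mathcal T=\{h,2h,\dots,Th\}$, where $h=B/T$. The variation budget of $ss^\top$ is then at most $2B$, and constant time step means $B=T$. The learner knows the graph, $U_r$, the pool, $f$, $B$, $T$ and $\delta$. At time $t$ it chooses $a_t$ and observes $y_t=\mu_{a_t}(x(t))+\zeta_t$ with independent $\zeta_t\sim\mathcal N(0,1)$. Define
$$\mathrm{Regret}_T=\sum_{t\in\mathcal T}\Big(\mu_{a_t}(x(t))-\min_a\mu_a(x(t))\Big),\qquad \mathfrak R=\sup_{\text{graph, pool, }f}\ \inf_{\text{policy}}\ \sup_{\delta\text{-path}}\mathbb E[\mathrm{Regret}_T],$$
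with $f$ ranging over one of three classes. Each class has a complexity function $H$:

- (i) smooth laws at $r=3$, with $H(S)=\log S$;
- (ii) Lipschitz laws at $r=3$, with $H(S)=\sqrt{S\log S}$;
- (iii) smooth laws, or Lipschitz laws, at a fixed $r\ge4$, with $H(S)=S$.

### 3.3 Structural properties of the drift

Let $N_f(S,\varepsilon)$ be the least number of functions $[0,S]\to\mathbb S^{r-1}$ such that every orbit of $f$ stays within $\varepsilon$ of one of them throughout $[0,S]$.

**Theorem 1 (Orbit counts).** Let $S\ge1$, $0<\varepsilon\le1/2$ and $\ell=\log(S/\varepsilon)$. In the three classes, $\log N_f(S,\varepsilon)$ is at most
$$\text{(i) } C\ell,\qquad \text{(ii) } C(\sqrt{S\ell}+\ell),\qquad \text{(iii) } C(S+\ell).$$
In each class, $\sup_f\log N_f(S,1/S)=\Theta(H(S))$ as $S\to\infty$.

Part (iii) is elementary. Part (ii) holds because orbits on $\mathbb S^2$ cannot cross. They follow only polynomially many routes at a given resolution, and what remains to be described is their timing. Part (i) holds because a smooth flow can slow down and recover by a large factor only where its derivative is that of a saddle.

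## 4 Minimax regret and the amortization boundary

Let $W:=\min\{B,\log(1/\delta)\}$, with $W=B$ at $\delta=0$. This is roughly the time over which the law can forecast a known state.

**Theorem 2 (Minimax regret under a known law).** In each class,
$$\mathfrak R\ \ge\ c\sqrt{BT\,H(W)/W}.$$
This holds on the complete graph $K_{r+1}$ with two single link arms, for Bayes regret under a known prior. For every $\gamma\ge0$, the matching bound
$$\mathfrak R\ \le\ C_\gamma\sqrt{BT\,H(W)/W}$$
holds whenever $T/B\le W^\gamma$. At $\delta=0$ and any $B$, we also have $\mathfrak R\le C\sqrt{T\,H(B)\log T}$.

Table 1: Order of $\mathfrak R$ at $B=T$ as $T\to\infty$, for any fixed $p>0$.

| Class | $\delta=0$ | $\delta=T^{-p}$ |
|---|---|---|
| Rank 3, smooth | $\sqrt{T\log T}$ | $T(\log\log T/\log T)^{1/2}$ |
| Rank 3, Lipschitz | $T^{3/4}(\log T)^{1/4}$ | $T(\log\log T/\log T)^{1/4}$ |
| Rank $r\ge4$ | $T$ | $T$ |

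An exactly known smooth law at rank three permits regret below even the $T^{2/3}$ exploration term of Anonymous (2027). In the other two classes, worst case regret exceeds $T^{2/3}$ with no residual at all. This does not contradict Proposition 6 of that work, but it shows that knowing the law cannot in general supply the small prediction error it needs. The lower bounds add over a stream of independently drawn episodes, because the learner already knows their prior.

## 5 Method

The upper bounds use exponential weights over experts (Auer et al., 2002) with linear loss estimates (Bubeck et al., 2012). Take $N\ge2$ candidate trajectories. At each round, each candidate recommends an arm that is optimal at its current state. Let $p_t$ be the distribution of recommendations under the current weights, which start equal. Let $\pi$ be a G optimal design on the features and put $\nu=\sqrt{\log N/(7dT)}$.

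Draw $a_t$ from $(1-\nu d)p_t+\nu d\,\pi$, and let $Q_t$ be the second moment matrix of the features under this mixture. Multiply the weight of each candidate that recommended $a$ by $e^{-\nu\hat\mu_t(a)}$, where
$$\hat\mu_t(a)=\varphi_a^\top Q_t^{-1}\varphi_{a_t}\,y_t .$$
If $\nu d>1/2$, play arbitrarily.

**Lemma 1 (From a cover to regret).** If the true path stays within $\varepsilon$ of one candidate, then $\mathbb E[\mathrm{Regret}_T]\le6\sqrt{dT\log N}+4\varepsilon T$.

## 6 Hard instances

Give $K_{r+1}$ unit weights. Arms 1 and 2 add weight $\kappa\in(0,1]$ to the links with incidence vectors $b_1=\mathbf e_1-\mathbf e_2$ and $b_2=\mathbf e_1-\mathbf e_3$. The vectors $b_1+b_2$ and $b_2-b_1$ are orthogonal, and we normalize them to form the first and third columns of $U_r$. The Sherman-Morrison formula gives
$$\mu_a=\frac1{r+2}-\frac{\kappa\,(b_a^\top s)^2}{(r+2)(r+2+2\kappa)},\qquad \mu_1-\mu_2=\frac{\sqrt{12}\,\kappa\,x_1x_3}{(r+2)(r+2+2\kappa)}. \tag{1}$$
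Each $\mu_a$ is $\kappa$-Lipschitz, and the sign of $x_1x_3$ selects the better arm. The following form of Assouad's method charges for bits that stay hidden until they matter.

**Lemma 2 (Sequentially revealed bits).** Let $\alpha^2\Lambda\ge1$ with $\alpha>0$. Take paths $x^\omega$ indexed by $\omega\in\{0,1\}^n$ and disjoint time intervals $I_1,\dots,I_n$. Suppose that whenever $\omega,\omega'$ differ only in bit $i$:

- (a) $h\sum_{t\in\mathcal T,\ t\le\sup I_i}|x^\omega(t)-x^{\omega'}(t)|^2\le C\alpha^2\Lambda$;
- (b) at $c\Lambda/h$ or more rounds in $I_i$, the values of $x_1x_3$ on the two paths have opposite signs and magnitudes at least $c\alpha$.

Then for $\kappa=\sqrt{h/(\alpha^2\Lambda)}$ and uniform $\omega$, every policy has expected regret at least $c'n\sqrt{\Lambda/h}$.

At rank four a horseshoe reveals bits at a constant rate. At rank three we store the bits in the choice among many nearly coincident lanes along the equator. A *gate* converts some of the bits into a time delay. A *display*, made of waves of doubling period across the equator, then reveals that delay one binary digit at a time. A Lipschitz gate can distinguish $2^k$ lanes in time about $k$ by slowing to speed $e^{-k}$. Each gate releases about $\log k$ bits, so $k$ bits take time $k^2/\log k$. This is the source of $\sqrt{S\log S}$.

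## 7 Conclusion

In the worst case at constant time step, an exactly known autonomous law gives sublinear regret at rank three and linear regret from rank four. At rank three, regularity separates the exponents $1/2$ and $3/4$. A polynomially small velocity residual removes both polynomial gains. Stronger guarantees for learned trackers must therefore use some further property of the law, such as stability.

## A Notation and background facts

Positive constants $c,C$ depend at most on $r$ and may change between lines. The symbol $\asymp$ denotes equality up to such constants. We use the following standard facts.

**Grönwall.** We have $|\Phi_tx-\Phi_ty|\le e^{|t|}|x-y|$ and $|f(\Phi_tx)|\le e^{|t|}|f(x)|$. A $\delta$-path satisfies $|x(t_0+t)-\Phi_tx(t_0)|\le\delta e^t$ for $t\ge0$.

**Sauer-Shelah.** A family of subsets of an $M$ element set that shatters no five elements has at most $(M+1)^4$ members.

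**Crofton and Euler.** A $C^1$ curve of length $\lambda$ on $\mathbb S^2$ meets a uniformly random great circle $\lambda/\pi$ times in expectation. If $n$ simple closed $C^1$ curves have $X<\infty$ intersection points, summed over pairs, their complement has at most $1+n+X$ components.

**Kiefer-Wolfowitz.** If $Q_\pi$ is the second moment matrix of a G optimal design, then $\varphi_a^\top Q_\pi^{-1}\varphi_a\le d$ for every arm (Lattimore & Szepesvári, 2020, Chapter 21).

**Bretagnolle-Huber.** For every event $E$, $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (ibid., Chapter 14).

## B Full proofs and technical derivations

### B.1 Counting Lipschitz orbits

For Theorem 1(iii), take the orbits of an $\varepsilon e^{-S}$-net of initial points. Part (ii) needs one lemma.

**Lemma 3 (Few routes).** Let $f$ be a Lipschitz law on $\mathbb S^2$ and let $0<\rho\le1/8$. The sphere has a cover by closed caps of radius $\rho$ such that, as $x$ varies, the set of caps met by $\Phi_{[0,S]}x$ takes at most $\rho^{-C}$ values.

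*Proof.* Center the caps at a maximal $\rho$-separated set. There are $O(\rho^{-2})$ caps, and each meets $O(1)$ others. They therefore split into $O(1)$ families of pairwise disjoint caps. By Sauer-Shelah applied to each family, it suffices to show that orbit segments cannot shatter five disjoint caps.

Suppose they do. For each pair of the five caps, some segment meets those two and none of the other three. Choose two visiting times, one for each cap, that are as close as possible. The arc between them joins the two caps, and its interior avoids all five. The arc is simple, since otherwise the orbit would be periodic and would return to its starting cap within the arc.

Arcs for different pairs have disjoint interiors. Indeed, by uniqueness of solutions, an interior point determines its arc: flow in both directions until a cap is reached. Collapsing each cap to a point now embeds $K_5$ in the sphere, which is impossible. ∎

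**Proof of Theorem 1(ii).** Put $\lambda=\sqrt{S\ell}$ and $\rho=\varepsilon e^{-\lambda}/4$. Choose one representative initial point for each set of caps that occurs in Lemma 3. Let $x$ have representative $y$.

For each integer $j$ with $0\le j\lambda\le S$, the point $\Phi_{j\lambda}x$ shares a cap with $\Phi_{t_j}y$ for some $t_j\in[0,S]$. Round $t_j$ down to a multiple $\hat t_j$ of $\varepsilon/2$. Grönwall and $|f|\le1$ give
$$|\Phi_{j\lambda+t}x-\Phi_{\hat t_j+t}y|\le2\rho e^\lambda+\varepsilon/2=\varepsilon\qquad(0\le t\le\lambda).$$
Thus $y$ and the numbers $\hat t_j$ specify a function within $\varepsilon$ of the orbit of $x$. Counting these specifications,
$$\log N_f(S,\varepsilon)\le C\log(1/\rho)+(1+S/\lambda)\log(1+2S/\varepsilon)\le C(\sqrt{S\ell}+\ell).\qquad ∎$$

### B.2 Counting smooth orbits

**Lemma 4 (Polynomial average stretching).** For a smooth law on $\mathbb S^2$, $S\ge1$ and $0\le t\le S$,
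$$\int_{\mathbb S^2}\|D\Phi_t\|\le CS^C.$$

*Proof.* At almost every zero of $f$ we have $\nabla f=0$, and hence $\|D\Phi_t\|=1$. It remains to integrate over the invariant set $\{f\ne0\}$. There define
$$R_\pm(x)=\max_{0\le t\le S}\frac{|f(\Phi_{\pm t}x)|}{|f(x)|},\qquad 1\le R_\pm\le\bar R:=\min\{e^S,1/|f|\}.$$

*Step 1: reduction to speed ratios.* In a parallel orthonormal frame along an orbit, tangent vectors evolve by $\dot\xi=A_t\xi$, where $A_t$ is the matrix of $\nabla f$. The velocity $v_t$ solves the same equation. Moreover, $\|A_t\|\le1$ and $\|\dot A_t\|\le|v_t|$.

Write $\xi=pv+\omega v^\perp/|v|^2$, so that $p=\langle\xi,v\rangle/|v|^2$ and $\omega=\det(v,\xi)$. With $J_t$ the area Jacobian of $\Phi_t$,
$$\omega_t=J_t\omega_0,\qquad \dot p=\omega\,\frac{\langle(A+A^\top)v^\perp,v\rangle}{|v|^4}.$$
For a unit vector $\xi_0$ we have $|p_0|\le1/|v_0|$ and $|\omega_0|\le|v_0|$. Therefore
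$$\|D\Phi_t(x)\|\le\frac{|v_t|}{|v_0|}+J_t\frac{|v_0|}{|v_t|}+2\int_0^tJ_u\frac{|v_0||v_t|}{|v_u|^2}\,du.$$
The three speed ratios are at most $R_+R_-$ evaluated at $x$, $\Phi_tx$ and $\Phi_ux$, respectively. Changing variables absorbs the Jacobians and gives
$$\int_{f\ne0}\|D\Phi_t\|\le(2+2S)\int_{f\ne0}R_+R_-. \tag{2}$$

*Step 2: large ratios force eigenvalues.* Put $K=e(1+S)$ and $Q=4K^2S^2$. We claim that $R_+(x)\le Q$ if both eigenvalues of $A_0=\nabla f(x)$ have real part at most $1/S$.

This is immediate if $|v_0|\ge1/Q$, so assume otherwise. The Schur form of $A_0$ gives $\|e^{tA_0}\|\le K$ on $[0,S]$. As long as $|v|\le2K|v_0|$ on $[0,t]$, we have $\|A_u-A_0\|\le2KS|v_0|$ there. Variation of constants then yields
$$|v_t|\le K|v_0|\,(1+4K^2S^2|v_0|)<2K|v_0|.$$
By continuity $R_+(x)\le2K\le Q$, which proves the claim.

Applying the claim also to $-f$, we see that $R_+>Q$ forces an eigenvalue with real part above $1/S$, and $R_->Q$ forces one with real part below $-1/S$. Let $E_1=\{\|\nabla f\|\ge1/S\}$ and $E_2=\{|\det\nabla f|\ge1/S^2\}$. Then
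$$R_+R_-\le Q^2+Q\bar R\,\mathbf 1_{E_1}+\bar R^2\,\mathbf 1_{E_2}. \tag{3}$$

*Step 3: slow points occupy little area.* Cover the sphere by $O(S^4)$ caps of radius $c_0S^{-2}$, with $c_0$ a small constant. In normal coordinates and the radially parallel frame, $f$ becomes a map $\mathsf f$ from a disc to $\mathbb R^2$ with $|\mathsf f|=|f|$. Since $\|\nabla^2f\|\le1$, the derivative of $\mathsf f$ is everywhere within $Cc_0S^{-2}$ of the matrix of $\nabla f$ at any chosen point of the cap.

If the cap meets $E_2$, choose that point in $E_2$. The matrix there has least singular value at least $S^{-2}$, so $|\mathsf f(y)-\mathsf f(y')|\ge\frac12S^{-2}|y-y'|$ throughout the disc. If the cap meets $E_1$, the same inequality holds along every chord parallel to a top singular direction. Using Fubini in the latter case and summing over caps,
$$\operatorname{area}\big(E_j\cap\{|f|\le\sigma\}\big)\le CS^C\sigma^j\qquad(j=1,2).$$
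It follows that
$$\int_{E_j}\bar R^{\,j}\le4\pi+CS^C\int_1^{e^S}\frac{d\lambda}{\lambda}\le CS^{C+1}.$$
Combining this with (2) and (3) proves the lemma. ∎

**Proof of Theorem 1(i).** Let $E$ be a finite set of points whose orbits are pairwise more than $\varepsilon$ apart in the uniform norm on $[0,S]$. It suffices to bound $|E|$, since a maximal such set gives a cover. Any two of these orbits are more than $\varepsilon/2$ apart at one of the times $t_j=j\varepsilon/4\le S$.

Take an $\varepsilon/4$-net of size $O(\varepsilon^{-2})$, and let $\Gamma$ be the set of great circles that bisect its pairs. Two points more than $\varepsilon/2$ apart are strictly separated by the bisector of their nearest net points. Choose independent uniform rotations $O_j$ and draw all the curves $\Phi_{-t_j}(O_jG)$ with $G\in\Gamma$. There are $n=O(S\varepsilon^{-5})$ of them. Almost surely the points of $E$ avoid these curves and lie in distinct components of their complement.

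Two curves with the same index $j$ meet twice. For $i<j$, two curves meet as often as $\Phi_{t_j-t_i}(O_iG)$ meets $O_jG'$. By Crofton, the expected number of such points is
$$\frac1\pi\,\mathbb E\big[\operatorname{length}\Phi_{t_j-t_i}(O_iG)\big]\le\frac1{2\pi}\int_{\mathbb S^2}\|D\Phi_{t_j-t_i}\|\le CS^C.$$
The component bound gives $|E|\le1+n+Cn^2S^C$, so $\log|E|\le C\ell$. ∎

### B.3 Regret upper bounds

**Proof of Lemma 1.** If $\nu d>1/2$, the stated bound exceeds $T$. Otherwise put $c_a=\varphi_a^\top Q_t^{-1}\varphi_{a_t}$. Since $Q_t\succeq\nu d\,Q_\pi$, we have $|\nu c_a|\le1$. Conditionally on the past, $\hat\mu_t(a)$ is unbiased and
$$\mathbb E\sum_ap_t(a)c_a^2=\sum_ap_t(a)\,\varphi_a^\top Q_t^{-1}\varphi_a\le2d.$$
For $|u|\le1$, $\mu\in[0,1]$ and standard normal $\zeta$,
$$\mathbb Ee^{-u(\mu+\zeta)}=e^{-u\mu+u^2/2}\le1-u\mu+3u^2.$$
The logarithm of the total weight therefore has conditional expected increment at most $-\nu\sum_ap_t(a)\mu_a(x(t))+6\nu^2d$.

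Compare the final total weight with that of the accurate candidate, and charge $\nu dT$ for the draws from $\pi$. The expected loss in excess of that candidate is at most
$$\frac{\log N}\nu+7\nu dT\le6\sqrt{dT\log N}.$$
The candidate's own regret is at most $4\varepsilon T$, because each $\mu_a$ is 2-Lipschitz. ∎

**Proof of the upper bounds in Theorem 2.** Cut $[0,B]$ into $\lceil2B/W\rceil$ intervals of length at most $W/2$. On each interval a $\delta$-path is within $e^{-W/2}$ of an orbit. Take $\varepsilon=\frac12W^{-(1+\gamma)/2}$ and concatenate the covers of Theorem 1. The result has $\log N\le C_\gamma(B/W)H(W)$ and radius $\varepsilon+e^{-W/2}\le C_\gamma\varepsilon$. The condition $T/B\le W^\gamma$ gives $\varepsilon T\le\sqrt{BT/W}$, so Lemma 1 yields the matching bound.

For $\delta=0$ and general $B$, use $S=B$ and $\varepsilon=1/T$. Then $\log N\le CH(B)\log T$. ∎

### B.4 Testing and rank four

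**Proof of Lemma 2.** Fix $\omega,\omega'$ differing only in bit $i$. By the chain rule, (a), and the $\kappa$-Lipschitz property, the two laws of the history up to the end of $I_i$ have divergence at most $C/2$. At each round in (b), the optimal arms differ. By Bretagnolle-Huber, the two probabilities of playing the wrong arm sum to at least $\frac12e^{-C/2}$. By (1), each error costs at least a constant times $\kappa\alpha$. The regret in $I_i$, averaged over the pair, is thus at least a constant times $\kappa\alpha\Lambda/h=\sqrt{\Lambda/h}$. Average over pairs and sum over $i$. ∎

**Conventions.** We use the coordinates
$$x=\big(\sqrt{1-|z|^2}\cos\theta,\ \sqrt{1-|z|^2}\sin\theta,\ z\big),\qquad z\in\mathbb R^{r-2}.$$
All paths below stay in $|z|\le1/4$. Every field is multiplied by a fixed smooth cutoff that equals one there and vanishes for $|z|\ge1/2$.

It suffices to bound a field and its required derivatives by a constant $C_0\ge1$. Indeed, running the construction with span $B/C_0$ and slowing time by $C_0$ gives an admissible law. This does not increase the residual, and it changes the lower bound by a constant factor.

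We may also assume that $B$ exceeds any fixed constant. For bounded $B$, take $f=0$ and two constant paths with $x_1x_3=\pm1/2$. Lemma 2 with $\alpha=1$ and $\Lambda=B$ gives $c\sqrt T$, which suffices.

**Proof of the lower bound in class (iii).** Fix a smooth function $\beta$ supported in $(0,1)$ with $0\le\beta\le3/2$ and $\int\beta=1$. Fix a smooth function $\chi$ equal to the sign function outside $(-\frac12,\frac12)$. Write $(z_1,z_2)=(\xi,\zeta)/20$ and keep the other coordinates of $z$ at zero. For $\theta\in[0,2\pi)$, set
$$\dot\theta=1,\qquad(\dot\xi,\dot\zeta)=\beta(\theta-2)\,\big(0,3\chi(\xi)\big)+\beta(\theta-3)\,\big(-\tfrac34\chi(\zeta),0\big)+\beta(\theta-4)\,(\log4)\,(\xi,-\zeta).$$
Suppose $|\zeta|\le1$ and $\frac12\le|\xi|\le1$, and let $\sigma=\operatorname{sign}\xi$. The three stages send $(\xi,\zeta)$ successively to
$$(\xi,\ \zeta+3\sigma),\qquad(\xi-\tfrac34\sigma,\ \zeta+3\sigma),\qquad\big(4\xi-3\sigma,\ \tfrac14(\zeta+3\sigma)\big).$$

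Let $n=\lfloor B/2\pi\rfloor$. Put $\sigma_i=(-1)^{\omega_i}$ for $i\le n$ and $\sigma_i=1$ afterwards. Start at $\theta=-1$, $\zeta=0$ and $\xi=3\sum_{i\ge1}\sigma_i4^{-i}$. Each lap shifts this expansion by one digit.

During $I_i=(2\pi(i-1),\,2\pi(i-1)+2]$, the product $x_1x_3$ therefore has sign $\sigma_i$ and magnitude at least $c$. Up to the end of $I_i$, flipping bit $i$ changes only $\xi$, and by at most $6\cdot4^{j-i}$ in lap $j$. Lemma 2 applies with $\alpha=\Lambda=1$ and gives $c\sqrt{BT}$. ∎

### B.5 Rank three

**Proof of the lower bounds in classes (i) and (ii).** For an integer $b\ge8$, chosen at the end, put
$$q=2^b,\qquad P=q^8,\qquad\Lambda=q^{10},\qquad m=\begin{cases}1&\text{in class (i)},\\ \Lambda&\text{in class (ii)},\end{cases}$$
$$k=mb,\qquad F=k\Lambda,\qquad\alpha=m^{-1/2},\qquad\eta=\frac{qP}F=\frac1{qk}.$$
In both classes $k\asymp H(F)$ and $\alpha^2\Lambda\ge1$. Parametrize the equator by $u\in\mathbb R/12F\mathbb Z$ through $\theta=\pi(u-2F)/(6F)$. The field is
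$$\dot u=v(u,z),\qquad\dot z=w'(u)+g(u)z,$$
with $v=1$ and $w=g=0$ except where specified below.

*Lanes.* To each $\omega\in\{0,1\}^k$ assign a height and $m$ delays,
$$z_\omega=\eta2^{-k}\sum_{i=1}^k\omega_i2^{i-1}\in[0,\eta),\qquad\tau_j=P\sum_{i=1}^b\omega_{(j-1)b+i}\,2^{i-1}\in[0,qP).$$
Starting at $u=0$, lay out $m$ consecutive modules. Module $j$ consists of an entry gate, a display of length $b\Lambda$, and an exit gate.

*Gates in class (i).* A gate occupies $[u_*,u_*+F]$ and has $1/v=1\pm z\beta((u-u_*)/F)$, with the plus sign at entry and the minus sign at exit. Here $z_\omega=\tau_1/F$, so the crossing times are $F+\tau_1$ and $F-\tau_1$.

*Gates in class (ii).* A gate occupies $[u_*-1,u_*+1]$ and has $v=\max\{|u-u_*|,\psi(z)\}$. Set $\psi(z_\omega)=e^{-k-\tau_j/2}$ at entry and $\psi(z_\omega)=e^{-k-(qP-\tau_j)/2}$ at exit. Interpolate linearly between lanes and extend by constants. A crossing takes time $2+2\log(1/\psi)$, which is $2+2k+\tau_j$ at entry and $2+2k+qP-\tau_j$ at exit.

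In both classes the entry gate imposes the delay $\tau_j$, and the time to cross a whole module does not depend on $\omega$. All modules fit in $[0,3F]$, where $\cos\theta\ge1/2$.

*Displays.* A display starting at $u_0$ has $b$ pieces of length $\Lambda$. On piece $l$, put
$$w(u)=\frac\alpha8\sin^5\frac{\pi(u-u_0)}{2^{l-1}P}.$$
The sine vanishes at both ends of each piece, so $w$ is $C^4$. Throughout the modules, a path in lane $\omega$ has $z=z_\omega+w(u)$.

*Changing lanes.* Put $g(u)=\beta(u/F-6)-\beta(u/F-4)$. Heights contract by $e^{-F}$ on $[4F,5F]$ and expand by $e^F$ on $[6F,7F]$. On $[5F,6F]$, let the path move its height linearly from $e^{-F}z_\omega$ to $e^{-F}z_{\omega'}$, for any desired next lane $\omega'$. This needs a residual of at most $e^{-F}$.

Paths start at $(u,z)=(0,z_\omega)$ and use a fresh string of $k$ bits in each of a prescribed number of laps. They follow the field exactly except when changing lanes between these laps. Every lap has the same duration, at most $17F$.

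*Regularity.* We have $\dot\theta=\pi v/(6F)$ and $\partial_\theta=(6F/\pi)\partial_u$. The function $g$ and the class (i) speed $v$ are fixed smooth functions of $(\theta,z)$ on $|z|\le1/2$. In class (ii),
$$|\partial_uv|\le1,\qquad|\partial_zv|\le e^{-k}2^k/\eta\le qk\le F,$$
so $\dot\theta$ has a bounded Lipschitz constant in $(\theta,z)$. Finally, $|\partial_\theta^jw'|\le C\alpha F^j/P^{j+1}$ for $j\le2$. In class (i) this is bounded for $j\le2$, because $F^2/P^3=b^2/q^4$. In class (ii) it is bounded for $j\le1$, because $\alpha F/P^2=b/q$. The field thus has the required regularity, uniformly in $b$.

*Condition (a).* In some lap, flip bit $i$ of the $b$ bits belonging to module $j$. The two paths agree before the preceding lane change, if there is one. Up to the end of this display, they therefore differ for time $O(F)$.

Earlier gates of the lap treat the two lanes identically, so the coordinates $u$ agree until module $j$. Its entry gate creates a lag of at most $qP$, and speeds along the paths are at most 2. The angles $\theta$ therefore differ by $O(qP/F)=O(\eta)$. The offsets $z-w(u)$ always lie in $[0,\eta]$. It remains to compare the values of $w(u)$.

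Let $t_0$ be the time at which a path with $\tau_j=0$ reaches the display. The values of $w(u)$ agree up to $t_0$. On the interval
$$J_l=\big(t_0+(l-1)\Lambda+qP,\ t_0+l\Lambda\big]$$
both paths are in piece $l$, with $u-u_0=t-t_0-\tau_j$. The flip changes $\tau_j$ by $\pm2^{i-1}P$, and hence changes the phase of the sine by $\pm2^{i-l}\pi$. The values of $w(u)$ thus agree on $J_l$ for $l<i$ and are opposite on $J_i$.

Assign the interval $J_i$ to this bit. Up to its end, the values of $w(u)$ can differ only on $J_i$ and on at most $b$ intervals of length $qP$, where $bqP\le\Lambda$. An interval of length $\lambda\ge2$ contains between $\lambda/(2h)$ and $2\lambda/h$ rounds. The left side of (a) is therefore at most
$$C(F\eta^2+\alpha^2\Lambda)\le2C\alpha^2\Lambda,$$
since $F\eta^2=\Lambda/(q^2k)\le\Lambda/m$.

*Condition (b).* The sine has magnitude at least $1/2$ on two thirds of $J_i$. Its half period is at least $P$, so this occurs at $c\Lambda/h$ or more rounds. At those rounds $|w|\ge\alpha/256$, while $\eta\le\alpha/2048$ and $x_1\ge0.4$. The two values of $x_1x_3$ then have opposite signs and magnitudes at least $c\alpha$.

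*Choice of $b$.* Write $F(b)$ for $F$, and note that $F(b+1)/F(b)\le2^{21}$. Assume $B\ge17F(8)$. Take the least $b\ge8$ for which
$$F(b)\ge\log(1/\delta)\qquad\text{or}\qquad17F(b+1)>B.$$
By minimality, $17F\le B$ and $F\asymp W$. If the first condition holds, lane changes are admissible and we use $\lfloor B/(17F)\rfloor$ laps. Otherwise $F\asymp B$ and we use a single lap, which needs no residual. In both cases there are $n\asymp kB/F=B/\Lambda$ bits. Lemma 2 gives regret at least
$$c\,\frac B\Lambda\sqrt{\frac\Lambda h}=c\sqrt{\frac{BTk}F}\asymp\sqrt{\frac{BT\,H(W)}W}.\qquad ∎$$

**Proof of sharpness in Theorem 1.** Take $B=S$, $T=\lceil S\rceil$ and $\delta=0$, and let $f$ be the hard law of the class. Theorem 2 and Lemma 1 give
$$c\sqrt{T\,H(S)}\le6\sqrt{dT\log\max\{2,N_f(S,1/S)\}}+8.$$
Hence $\log N_f(S,1/S)\ge c'H(S)$ for large $S$. ∎

## C Limitations

The rates are worst case over laws and pools. The hard rank three law depends on $B$ and $\delta$, the link weight depends on $T$, and the constants are far from practical. The lower bounds make no claim about the particular oscillator used by Anonymous (2027).

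For $\delta>0$, the rank three lower bounds use a residual that varies in time. The upper bounds also cover a fixed error in the learned field, but we do not claim that they are sharp for that narrower model.

The bounds match up to constants when $T/B$ is polynomially bounded in $W$, and up to a factor $\sqrt{\log T}$ for all $B$ at $\delta=0$. Other regimes remain open. The policy of §5 uses a cover whose existence we prove, and we make no claim about the time needed to construct it.
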